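# How a fixed potential can imitate quark flavors: sharp Hölder bounds on microscopic universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which weighted Bessel kernels arise at the origin of the chiral unitary and unitary ensembles when the potential is even and independent of the matrix size. Convergence refers to the polynomial kernel together with the correlation functions, the latter in the weak sense. The weight $w$ is any positive continuous function that varies by a uniformly bounded factor on the intervals $[x,2x]$. For $0<\beta<1$, such a weight is produced by a potential of Hölder exponent $\beta$ if and only if $x^{1-1/\beta}w(x)$ is completely monotone. Lipschitz potentials produce only constant weights, and continuous potentials produce all of them. In the chiral ensemble, a potential can therefore imitate $k$ additional quark flavors exactly when $\beta\le 1/(2k+1)$. The examples have a finite nonzero condensate, and their microscopic scale can be any number not less than the Banks–Casher value.

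## 1 Introduction

In a gauge theory with spontaneously broken chiral symmetry, the eigenvalues of the Dirac operator accumulate at the origin. Their density there is tied to the chiral condensate by the Banks–Casher relation $\Sigma=\pi\rho(0)$ [1]. The lowest eigenvalues are expected [2] to be described by the chiral unitary ensemble

$$Z=\int dW\,{\det}^{N_f}(W^\dagger W)\,e^{-N\operatorname{tr}V(W^\dagger W)},\tag{1.1}$$

where $W$ is a complex $(N+|\nu|)\times N$ matrix and $\nu$ is the topological charge. Symmetry does not fix $V$, so it matters how far the predictions depend on it.

Akemann, Damgaard, Magnea and Nishigaki [3], extending [4], derived a limit independent of $V$ from the regular behavior of the recursion coefficients. On the scale $1/N$ their orthogonal polynomials become Bessel functions, and the correlations are governed by

$$\mathcal K(x,y)=(xy)^{-\alpha}\int_0^\tau J_\alpha(sx)J_\alpha(sy)\,s\,ds,\qquad \alpha=N_f+|\nu|,\quad \tau=2\Sigma,\tag{1.2}$$

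relative to the measure $x^{2\alpha+1}dx$. They proposed to use this to replace the unknown potential induced by the gauge theory with a Gaussian one. Kuijlaars and Vanlessen [5] proved the unitary version for all real analytic confining potentials with $\rho(0)>0$. Other extensions concern nonanalytic potentials in the bulk [6] and general Dyson index [7].

Other limits are known when the density vanishes or diverges at the origin [8]. They also occur when an $N$-dependent factor is inserted on the microscopic scale, such as a massive determinant [9], an oscillating potential [10] or a general deformation [11]. For a measure that does not depend on $N$ at all, Eichinger, Lukić and Woracek [12] showed that regularly varying scaling limits correspond to pure power weights. Fractal measures give limit cycles [13]. These results leave open what the weight $e^{-NV}$ can do when $V$ is fixed and $0<\Sigma<\infty$.

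The purpose of this paper is to answer that question for the kernels obtained from (1.2) by changing the measure to $x^{2\alpha+1}w(x)\,dx$. Here $w$ is positive and continuous, and varies by a uniformly bounded factor on the intervals $[x,2x]$. As in [3], we require both the polynomial kernel and the correlations to converge, but we understand the second limit weakly. Regularity is measured in the Dirac eigenvalue $z$, that is, for $Q(z)=V(z^2)$.

| Regularity of $Q$ | Weights that occur |
|---|---|
| Lipschitz | constants only |
| Hölder with exponent $\beta\in(0,1)$ | exactly those with $x^{1-1/\beta}w(x)$ completely monotone |
| any modulus of continuity weaker than all Hölder moduli | all |

For instance, a potential of Hölder exponent $1/3$ can turn the microscopic spectrum of $N_f$ flavors into that of $N_f+1$ flavors, simultaneously for all $N_f$ and $\nu$. No larger exponent allows this. Our examples are smooth away from the origin and Gaussian outside an arbitrarily small neighborhood of it, and they converge along the full sequence of matrix sizes.

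Section 2 treats the chiral ensemble. We first prove the restriction on $w$ and then construct potentials that attain it. Section 3 transfers both theorems to the unitary ensemble. Section 4 returns to the gauge theory.

## 2 Chiral unitary ensembles

A *potential* is an even continuous function $Q:\mathbb R\to\mathbb R$ with $Q(0)=0$ and $Q(z)/\log|z|\to\infty$ at infinity. We allow any real index $\alpha\ge-\frac12$. The rescaled positive Dirac eigenvalues $x_i=Nz_i$ have a joint law proportional to $\prod_{i<j}(x_i^2-x_j^2)^2\prod_i d\sigma_N(x_i)$, where

$$d\sigma_N(x)=x^{2\alpha+1}e^{-NQ(x/N)}dx,\qquad x>0.\tag{2.1}$$

Let $\mathcal K_N(x,y)$ be the reproducing kernel of the even polynomials of degree at most $2N-2$ in $L^2(\sigma_N)$. The correlation measures are $\det[\mathcal K_N(x_i,x_j)]\prod_i d\sigma_N(x_i)$.

The macroscopic spectral measure $\mu$ is the probability measure on $\mathbb R$ minimizing $-\iint\log|z-z'|\,d\mu\,d\mu+\frac12\int Q\,d\mu$. The *condensate* is

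$$\Sigma=\lim_{m\downarrow0}\int\frac{m}{m^2+z^2}\,d\mu(z),\tag{2.2}$$

when this limit exists. For $Q=gz^2$ it equals $\sqrt g$.

A continuous function $w:(0,\infty)\to(0,\infty)$ is a *moderate weight* if, for some $A\ge1$ and $C$,

$$w(rx)\le C\max(r,1/r)^A\,w(x)\qquad(r,x>0).\tag{2.3}$$

This is the condition described in the Introduction. An index $\alpha\ge-\frac12$ is *allowed* if $x^{2\alpha+2}w(x)=O(x^\delta)$ as $x\to0$, for some $\delta>0$.

Put $d\sigma=x^{2\alpha+1}w(x)\,dx$. Let $H$ be the weighted Paley–Wiener space of even entire functions of exponential type at most $\tau$ that lie in $L^2(\sigma)$. Write $\|\cdot\|$ for its norm and $\mathcal K$ for its reproducing kernel, taken entire in both variables. We have $\mathcal K(x,x)>0$ for real $x$. For $w=1$, the Paley–Wiener theorem for the Hankel transform gives the integral in (1.2).

We say that $Q$ has the *microscopic limit* $(w,\tau)$ at the index $\alpha$ if:

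1. $\mathcal K_N(x,y)/\mathcal K_N(0,0)\to\mathcal K(x,y)/\mathcal K(0,0)$ locally uniformly on $\mathbb C^2$;
2. for every $s$, the $s$-point correlation measure tends vaguely on $[0,\infty)^s$ to $\det[\mathcal K(x_i,x_j)]\prod_i d\sigma(x_i)$.

Vague convergence means convergence against continuous functions of compact support. At $y=0$, the ratio in the first condition is the polynomial $P_{N-1}^{(\alpha+1)}(x^2/N^2)$ of [3]. Since $\mathcal K(x,x)>0$, the two conditions hold if and only if there are constants $c_N>0$ with

$$c_N\mathcal K_N\to\mathcal K\ \text{ locally uniformly},\qquad \sigma_N/c_N\to\sigma\ \text{ vaguely on }[0,\infty).\tag{2.4}$$

By Bernstein's theorem [14], a function on $(0,\infty)$ is completely monotone exactly when it is the Laplace transform of a positive measure on $[0,\infty)$. Products of such functions are again completely monotone. Below, $N$ is large, and $c,C$ are positive constants independent of $N$.

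### 2.1 Restrictions on the limit

> **Theorem 1.** *Let the potential $Q$ be Hölder continuous with exponent $\beta\in(0,1]$ near the origin. Suppose it has the microscopic limit $(w,\tau)$ at one allowed index, where $w$ is moderate and $\tau>0$. Then $x^{1-1/\beta}w(x)$ is completely monotone. If $\beta=1$, then $w$ is constant.*

The reason is that $e^{-NQ(z)}=e^{-xQ(z)/z}$ when $x=Nz$. An average over $N$ therefore exhibits $w$ as a power times a Laplace transform, and the Hölder condition bounds the power. We average at a critical exponent, as in Patterson's construction [15]. Only the second half of (2.4) is used.

**Proof.** Put $\gamma=1/\beta-1$, and define $c_N=c_{\lfloor N\rfloor}$ for real $N\geq1$. For $f\in C_c(0,\infty)$,

$$\int_0^\infty f(Nz)e^{-NQ(z)}N\,dz=c_N\Big(\int fw\,dx+o(1)\Big).\tag{2.5}$$

This holds for real $N$ too. Indeed, replacing $\lfloor N\rfloor$ by $N$ changes the exponential by a factor $1+o(1)$ on the relevant range, and changes the test function by a uniformly small amount.

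*Step 1: $N^{-C}\le c_N\le N^C$.* We have $NQ(x/N)\le C$ for $0\le x\le N^{-\gamma}$. Hence $Cc_N\ge\sigma_N([0,1])\ge cN^{-(2\alpha+2)\gamma}$.

For the upper bound, consider the log-convex function

$$I_N(t)=\int_1^2e^{-tNQ(x/N)}dx.$$

By (2.5), $I_N(t)\asymp c_{tN}$ uniformly for $1\le t\le4$. In particular $\log c_N=o(N)$. Put $D_j=\log(c_{2^{j+1}}/c_{2^j})$. The inequality $I_N(2)^3\le I_N(1)^2I_N(4)$ gives

$$D_{j+1}-C\ge2(D_j-C)$$

for all large $j$. Since $D_j=o(2^j)$, this forces $D_j\le C$. The bound $I_N(t)\le\max(I_N(1),I_N(2))$ for $1\le t\le2$ then gives $c_N\le N^C$.

Consequently the number

$$\gamma_0=\sup\Big\{p:\int_1^\infty c_NN^{p-1}dN<\infty\Big\}$$

is finite.

*Step 2: $\gamma_0\le\gamma$.* If $Q(z)/z\to+\infty$ as $z\downarrow0$, then $I_N(2)/I_N(1)\to0$. This gives $c_{2N}/c_N\to0$, contrary to Step 1. So there are $z_j\downarrow0$ with $Q(z_j)\le Cz_j$.

By Hölder continuity, $Q\le Cz_j$ on $[z_j,z_j+z_j^{1/\beta}]$. For $1/z_j\le N\le2/z_j$ this interval lies in $[1/N,4/N]$, so (2.5) gives $c_N\ge cN^{-\gamma}$. The integral defining $\gamma_0$ therefore diverges at $p=\gamma$.

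*Step 3: $x^{-\gamma_0}w(x)$ is completely monotone.* For $0<\epsilon<1$ and $T\ge1$ put

$$\chi(N)=N^{\gamma_0-\epsilon}\min(N,T)^{2\epsilon},\qquad Y=\int_1^\infty c_N\chi(N)\frac{dN}N.$$

The number $Y$ is finite and tends to infinity with $T$. Choose $T=T(\epsilon)$ so that $Y\to\infty$ as $\epsilon\to0$, and define

$$L_\epsilon(x)=\frac1Y\int_0^1\chi(1/z)\,e^{-xQ(z)/z}\frac{dz}z.$$

Let $f\ge0$ be continuous and supported in $[1/R,R]$. The substitution $x=Nz$ gives

$$\int_0^\infty f(x)\int_0^1\chi(x/z)e^{-xQ(z)/z}\frac{dz}z\,dx=\int_{1/R}^\infty\chi(N)\int_0^1f(Nz)e^{-NQ(z)}dz\,dN.$$

Bounded ranges of $N$ contribute $O(1)$, uniformly in $\epsilon$ and $T$. By (2.5), the right side divided by $Y$ therefore tends to $\int fw$. On the left, $\chi(x/z)$ differs from $x^{\gamma_0}\chi(1/z)$ by a factor between $R^{-\epsilon}$ and $R^\epsilon$. Thus $L_\epsilon\,dx\to x^{-\gamma_0}w\,dx$ vaguely on $(0,\infty)$.

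Each $L_\epsilon$ is a two-sided Laplace transform of a positive measure. It is convex, so the convergence is also pointwise. The continuity theorem for Laplace transforms gives $x^{-\gamma_0}w(x)=\int_{\mathbb R}e^{-xs}d\xi(s)$ with $\xi\ge0$. Since $w$ grows at most polynomially, $\xi$ has no mass on $(-\infty,0)$. This proves Step 3. Multiplication by the completely monotone function $x^{\gamma_0-\gamma}$ proves the first assertion.

Finally, let $\beta=1$. The functions $q_N(x)=NQ(x/N)$ vanish at $0$ and are uniformly Lipschitz on bounded sets. By (2.5), every subsequential limit $q$ has $e^{-q}$ proportional to $w$. Since $q(0)=0$, the limit is unique. The identity $q_{tN}(tx)=tq_N(x)$ shows that $q$ is linear on $[0,\infty)$. An exponential weight is moderate only if it is constant. ∎

### 2.2 Asymptotics of the polynomial kernel

The restriction in Theorem 1 is the only one, and it disappears below the Hölder classes.

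> **Theorem 2.** *Let $w$ be moderate and let $0<2\Sigma\le\tau$. Assume one of the following:*
>
> *(a) $\omega(h)=h^\beta$ with $0<\beta<1$, and $x^{1-1/\beta}w(x)$ is completely monotone;*
>
> *(b) $\omega$ is a positive function with $\omega(h)/h^\epsilon\to\infty$ as $h\to0$, for every $\epsilon>0$.*
>
> *Then there is a potential $Q(z)=gz^2+B(z)$, with $g>0$, that has condensate $\Sigma$ and has the microscopic limit $(w,\tau)$ at every allowed index. The function $B$ is nonnegative, is smooth away from $0$, and satisfies $|B(z)-B(z')|\le2\omega(|z-z'|)$ for small $|z-z'|$. Its support can be placed in any given neighborhood of $0$.*

The function $B$ will be a row of bumps accumulating at the origin. Near $z=1/N$ there are about $\log^8N$ bumps per level spacing, so the eigenvalues feel only the local average of $e^{-NB}$. In this subsection we prove that this average determines the limit. In the next we shape the bumps.

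We use normal families, following Lubinsky [16], and discretization of logarithmic potentials, as in [17]. The estimate on gaps in the lemma below is of the type introduced by Benedicks [18].

Let $Q=gz^2+B$, where $B\ge0$ is even and compactly supported, and $B(0)=0$. Put $\omega_0(h)=\exp(-\sqrt{\log(1/h)})$ and assume:

- **(H1)** $|B(z)-B(z')|\le C\omega_0(|z-z'|)$ for $|z-z'|<1$.
- **(H2)** Every small $z>0$ is within $Cz\log^{-8}(1/z)$ of a zero of $B$.

We recall the following facts from [19, Chapter I]. The measure $\mu$ has compact support and no atoms. For a suitable constant, the function

$$G(\zeta)=2\int\log|\zeta-t|\,d\mu(t)+\text{const}$$

is continuous on $\mathbb C$ and satisfies $G\le Q/2$ on $\mathbb R$, with equality on $\operatorname{supp}\mu$.

The maximum principle gives a comparison principle: if $u$ is subharmonic on $\mathbb C$, $u\le2\log|\zeta|+O(1)$ at infinity, and $u\le Q/2$ on $\operatorname{supp}\mu$, then $u\le G$. Hence $G$ is increasing and concave as a function of $Q$, and a uniform change of $Q$ by $\eta$ changes $G$ by at most $\eta/2$.

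Let $G^*$ be this function for the potential $gz^2$. It is nonnegative and Lipschitz, and equals $gt^2/2$ for real $|t|\le2/\sqrt g$. The difference $h=G-G^*$ is nonnegative and bounded, and in each half-plane it is the Poisson integral of its real values. Near the origin $h\le B/2$ on $\mathbb R$, so $G(0)=0$. Put

$$G_N(\zeta)=NG(\zeta/N),\qquad\delta_N=e^{-2\log^2N}.$$

**Lemma.** *Under (H1) and (H2) the condensate exists, and*

$$2\Sigma=2\sqrt g+\frac1\pi\int_{\mathbb R}\frac{h(t)}{t^2}\,dt<\infty.\tag{2.6}$$

*Moreover:*

*(i) $|G_N(\zeta)-G_N(x)|\le C$ for real $x$ and $|\zeta-x|\le\delta_N$;*

*(ii) $0\le G_N(\zeta)\le C(1+|\operatorname{Im}\zeta|)$ for $|\zeta|\le2\log^5N$;*

*(iii) $G_N(\zeta)\to2\Sigma|\operatorname{Im}\zeta|$ for nonreal $\zeta$.*

**Proof.** Apply the comparison principle to real translates of $G$. It shows that $G$, and hence $h$, has modulus of continuity $C\omega_0$ on $\mathbb R$. Splitting the Poisson integral at distance $|\zeta-t|^{1/2}$ from a real point $t$ gives $|G(\zeta)-G(t)|\le C\omega_0(|\zeta-t|^{1/2})$. Since $\omega_0(\delta_N^{1/2})=1/N$, this proves (i).

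Fix an even function $\Lambda$ that is smooth and positive away from $0$, constant for $|t|\ge1$, and equal to $|t|\log^{-5}(1/|t|)$ near $0$. Its second differences of small step $s$ are $O(s\log^{-5}(1/s))$. Its Poisson integral at $\zeta$ is therefore at most $\Lambda(t)+C|\zeta-t|$ for every real $t$. We claim that

$$h\le C\Lambda\quad\text{on }\mathbb R.\tag{2.7}$$

Let $M=\sup h/(\Lambda+\eta)$, and suppose that $M\to\infty$ as $\eta\downarrow0$. For small $\eta$ the supremum is then attained at a point $t>0$, and $t\to0$. The bound on the Poisson integral gives $h(\zeta)\le h(t)+CM|\zeta-t|$.

Choose a zero $t'$ of $B$ within $d=Ct\log^{-8}(1/t)$ of $t$. Let $I=[t'-r,t'+r]$ with $r=e^{-4\log^2(1/t)}$. The function $u=G-\frac g2\operatorname{Re}\zeta^2$ is subharmonic, and near $0$ it equals $h+O(|\operatorname{Im}\zeta|)$. By (H1) we have $u\le Ct^2$ on $I$, while $u\le h(t)+CMd$ on the circle $|\zeta-t'|=9d$.

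The Green function of the complement of $I$, with pole at infinity, is at most $J=\log(3d/r)$ at $t$ and at least $J+1$ on that circle. The maximum principle yields

$$h(t)\le Ct^2+\frac J{J+1}\big(h(t)+CMd\big).$$

Since $J\le C\log^2(1/t)$, we get $h(t)\le CMt\log^{-6}(1/t)$. This contradicts $h(t)\ge M\Lambda(t)$ and proves (2.7).

Part (ii) follows from (2.7) and the bound on the Poisson integral of $\Lambda$. Also $h(t)/t^2$ is integrable. The integral in (2.2) equals $\frac12\partial_mG(im)$. Dominated convergence in the Poisson formula for $h$, and in its derivative, now gives (2.6) and (iii). ∎

An auxiliary function will separate $\tau$ from $2\Sigma$. Fix $\kappa\ge0$. For $R\ge e$ put $b=\pi\kappa R/(2\log R)$ and

$$U(x+iy;R)=\frac{2b}\pi\int_0^\infty\log\Big|1+\frac{|y|-ix}{Rs}\Big|\frac{ds}{1+s^2}.$$

On the real axis, $U(x;R)=b\log(1+|x|/R)$. The logarithm under the integral is, up to a constant, the logarithmic potential of a Cauchy distribution. Hence

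$$U(\zeta;R)=\int_0^\infty\log\Big|1-\frac{\zeta^2}{t^2}\Big|\,dE_R(t),\qquad E_R(t)=\frac{2b}{\pi^2}\int_0^{t/R}\frac{\log s}{s^2-1}\,ds.$$

We have $E_R(\infty)=b/2$ and $E_R(t)\le C(t+\sqrt t)$, and $E_R(t)\to\kappa t/\pi$ as $R\to\infty$. Thus $U(\zeta;R)\to\kappa|\operatorname{Im}\zeta|$. The definition also shows that $U\ge0$, and that $U$ changes by at most $U(i;R)\le C$ over distances at most $1$.

Let $U_N$ and $b_N$ correspond to $R_N=\log\log\log N$. Given constants with $e^{-\log^2N}\le c_N\le1$, define

$$d\nu_N(x)=c_N^{-1}e^{2U_N(x)-NB(x/N)}dx.$$

**Proposition.** *Let $w$ be moderate and $\alpha$ allowed. Assume (H1), (H2) and:*

- **(H3)** *$x^{2\alpha+1}d\nu_N\to d\sigma$ vaguely on $[0,\infty)$.*
- **(H4)** *$\nu_N([1,X])\le Ce^{C\log^2X}$ for all $X\ge1$.*
- **(H5)** *For each $\eta\in(0,1)$ and all large $N$, $\nu_N([x,x+\eta])\ge c_\eta(1+x)^{-C}$ for $\eta\le x\le2\log^5N$.*

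*Then (2.4) holds with $\tau=2\Sigma+\kappa$. This remains true if $N$ is real and the degree bound defining $\mathcal K_N$ is any number in $[2N-4,2N]$.*

**Proof.** The convergence of $\sigma_N/c_N$ follows from (H3). Put

$$\|f\|_N^2=c_N^{-1}\int|f|^2d\sigma_N=\int|f|^2e^{-gx^2/N-2U_N}x^{2\alpha+1}d\nu_N.$$

Then $c_N\mathcal K_N(\zeta,\bar\zeta)$ is the maximum of $|f(\zeta)|^2$ over even polynomials of the permitted degree with $\|f\|_N\le1$.

*Step 1: compactness.* Let $f$ be such a polynomial. By the maximum principle, $M_0=\sup_{\mathbb C}|f|e^{-G_N}$ is attained at a point $x_0\ge0$ with $x_0/N\in\operatorname{supp}\mu$. There $2G_N(x_0)=NQ(x_0/N)$. Part (i) of the Lemma and Cauchy's estimate give $|f|\ge|f(x_0)|/2$ on $[x_0,x_0+c\delta_N]$. Using (H1) and $c_N\le1$, we obtain $1\ge cM_0^2\delta_N^{2\alpha+2}$. Hence $M_0\le e^{C\log^2N}$.

Now put $S(x+iy)=\operatorname{Re}\sqrt{1+|y|-ix}$. This function is Lipschitz, is harmonic off $\mathbb R$, and lies between $\frac12\sqrt{1+|\zeta|}$ and $\sqrt{1+|\zeta|}$. The supremum

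$$M_1=\sup_{\mathbb C}|f|e^{-G_N-U_N-S}$$

is attained at a real point $x_1\ge0$. If $x_1\ge\log^5N$, the bound on $M_0$ gives $M_1\le1$.

Otherwise, by (ii), the exponent has bounded oscillation on the unit disc about $x_1$. Cauchy's estimate gives $|f|\ge|f(x_1)|/2$ on $[x_1+\eta,x_1+2\eta]$ for a fixed $\eta>0$. By (H5),

$$1\ge cM_1^2e^{\sqrt{1+x_1}}(1+x_1)^{-C}.$$

In both cases $M_1\le C$, so

$$|f|\le Ce^{G_N+U_N+S}\quad\text{on }\mathbb C.\tag{2.8}$$

Any sequence with $\|f_N\|_N\le1$ is therefore a normal family. By (iii), each limit is bounded by $Ce^{\tau|\operatorname{Im}\zeta|+S(\zeta)}$. By (H3), it lies in the unit ball of $H$.

*Step 2: approximation of test functions.* Fix an even entire function $\phi$ of type at most $1$ with $\phi(0)=1$ and $|\phi(x)|\le Ce^{-\sqrt{|x|}}$ on $\mathbb R$. One example is $\prod_j\sin(e_jx)/(e_jx)$, with $e_j$ proportional to $j^{-4/3}$ and $\sum e_j=1$. Choose $L\geq1$ so that $\operatorname{supp}\mu\subset[-L,L]$ and $Q-2G\ge gz^2/2$ for $|z|\ge L$. We shall approximate

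$$f(x)=\phi(\epsilon x)\cos sx,\qquad \epsilon>0,\quad 0<s<(1-L\epsilon)\tau.\tag{2.9}$$

For the first factor, define

$$T_N(LN\sin\theta)=\sum_{j\in\mathbb Z}\phi\big(\epsilon LN(\theta+j\pi)\big).$$

By Poisson summation, $T_N$ is an even polynomial of degree at most $\epsilon LN$. It converges to $\phi(\epsilon x)$ on compact real sets, and $|T_N(x)|\le Ce^{-\sqrt{\epsilon|x|}}$ for $|x|\le LN$.

For the cosine, take a small zero $a>0$ of $B$ and replace $B$ by $0$ on $[-a,a]$. Denote the resulting objects by $G^a,\mu^a,\Sigma^a$. Then $G^*\le G^a\le G$, and $G^a\to G$ uniformly as $a\to0$. By (2.6), $\Sigma^a\to\Sigma$. Fix $a$ so small that

$$\lambda=\frac s{2\Sigma^a+\kappa}<1-L\epsilon.$$

On $[-a,a]$ we have $G^a(t)=gt^2/2$. By Schwarz reflection, $\mu^a$ has a continuous density near $0$, with value $\Sigma^a/\pi$ at $0$. Reflection also gives $G^a(t+iy)\le gt^2/2+C|y|$ for $|t|\le a/2$ and small $y$.

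Since $G^a(0)=0$, we can write

$$\Psi_N(\zeta):=\lambda\big(G_N^a(\zeta)+U_N(\zeta)\big)=\int_0^\infty\log\Big|1-\frac{\zeta^2}{t^2}\Big|\,dF_N(t),$$

where $F_N(t)=\lambda\big(N\mu^a([-t/N,t/N])+E_{R_N}(t)\big)$. This function is continuous and satisfies

$$F_N(t)\to st/\pi,\qquad F_N(t)\le C(t+\sqrt t),\qquad F_N(\infty)=\lambda N+o(N).$$

For each integer $j\ge1$ with $j-\frac12<F_N(\infty)$, choose $t_j$ with $F_N(t_j)=j-\frac12$. Put $p_N(x)=\prod_j(1-x^2/t_j^2)$. We have $t_j\to\pi(j-\frac12)/s$ and $t_j\ge cj$, so $p_N(x)\to\cos sx$ locally uniformly.

The counting function of the $t_j$ differs from $F_N$ by at most $\min(\frac12,F_N)$. For $\zeta=x+iy$ with $x\ge0$ and $0<y\le1$, integration by parts gives

$$\big|\log|p_N(\zeta)|-\Psi_N(\zeta)\big|\le\int_0^\infty\min(1,C\sqrt t)\frac{2|\zeta|^2\,dt}{t\,|t^2-\zeta^2|}\le C\log(2+x/y).$$

The last bound follows by splitting the integral at $|\zeta|/2$ and $2|\zeta|$. Since the zeros are real, $|p_N(x)|\le|p_N(x+iy)|$.

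Set $f_N=T_Np_N$. Its degree is at most $2N-4$ for large $N$. Taking $y=1$ and $y=\delta_N$, respectively, we obtain

$$|f_N(x)|^2e^{-gx^2/N-2U_N(x)}\le C(2+x)^Ce^{-2\sqrt{\epsilon x}}\qquad(0\le x\le aN/2),\tag{2.10}$$

$$|f_N(x)|\le\exp\big(G_N(x)+C\log^2N-\sqrt{\epsilon|x|}\big)\qquad(|x|\le LN).\tag{2.11}$$

By (2.11), the range $aN/2\le x\le LN$ contributes $o(1)$ to $\|f_N\|_N^2$. The maximum principle extends the bound $|f_N|\le e^{G_N+C\log^2N}$ to all of $\mathbb C$. By the choice of $L$, the range $x\ge LN$ also contributes $o(1)$.

On the remaining range, (2.10) and (H4) control the tails uniformly. Hence (H3) gives $\|f_N\|_N\to\|f\|$. By Step 1 and Vitali's theorem, $f_N\to f$ locally uniformly on $\mathbb C$. The same estimates apply to finite linear combinations of the functions (2.9).

*Step 3: density.* Let $f\in H$. By (2.3), subtracting a Taylor polynomial from $f$ and dividing by a high power of $x$ gives a function of exponential type in $L^2(\mathbb R)$. So $f$ grows at most polynomially on $\mathbb R$.

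Again by (2.3), the dilations $f(x)\mapsto f(rx)$ with $\frac12\le r\le1$ are uniformly bounded on $L^2(\sigma)$. They are therefore strongly continuous. It follows that $f(rx)\phi(\epsilon x)^2\to f$ in norm and pointwise on $\mathbb C$, if first $\epsilon\downarrow0$ and then $r\uparrow1$.

The function $f(rx)\phi(\epsilon x)$ is even and integrable, of type at most $r\tau+\epsilon$. It thus equals $\int_0^{r\tau+\epsilon}\psi(s)\cos sx\,ds$ with $\psi$ continuous. The Riemann sums converge pointwise on $\mathbb C$ and boundedly on $\mathbb R$. After multiplication by $\phi(\epsilon x)$ they converge in $L^2(\sigma)$, and for small $\epsilon$ they are combinations of the functions (2.9).

*Step 4: the kernels.* The preceding steps give $|f(\zeta)|\le C\|f\|e^{\tau|\operatorname{Im}\zeta|+S(\zeta)}$ for all $f\in H$. This confirms that $H$ is complete and has a reproducing kernel. Step 1 gives $\limsup c_N\mathcal K_N(\zeta,\bar\zeta)\le\mathcal K(\zeta,\bar\zeta)$, and Steps 2 and 3 give the matching lower limit.

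By (2.8), the kernels $c_N\mathcal K_N$ form a normal family on $\mathbb C^2$. An entire function is determined by its values at the points $(\zeta,\bar\zeta)$, so $c_N\mathcal K_N\to\mathcal K$. ∎

### 2.3 Construction of the potential

We now prove Theorem 2. Take $\kappa=\tau-2\Sigma$.

*The parameters.* We first choose an exponent $\gamma(\ell)>0$ and a weight $w_\ell$ for all large $\ell$. In case (a), take $\gamma=1/\beta-1$ and $w_\ell=w$.

In case (b), choose a smooth function $\gamma(\ell)\ge2A+1$ that increases to infinity so slowly that

$$0\le\gamma'(\ell)\le\frac1{\ell\log\ell},\qquad \omega_1(h):=h^{1/(1+\gamma(\log(1/h)))}\le\omega(h)\tag{2.12}$$

for large $\ell$ and small $h$. This is possible by the assumption on $\omega$ and the divergence of $\int d\ell/(\ell\log\ell)$. Following the Post–Widder inversion formula [14], put

$$w_\ell(x)=\frac{x^\gamma}{\Gamma(\gamma)}\int_0^\infty e^{-xs}s^{\gamma-1}w(\gamma/s)\,ds=\mathbb E\,w(x\gamma/T),$$

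where $\gamma=\gamma(\ell)$ and $T$ has the gamma distribution of shape $\gamma$. The ratio $T/\gamma$ tends to $1$ in probability and has bounded moments of orders $\pm2A$.

In both cases (2.12) holds, $\omega_1$ is increasing near $0$, and $\gamma=O(\log\log\ell)$. The function $x^{-\gamma}w_\ell(x)$ is completely monotone. By (2.3), $w_\ell\asymp w$ uniformly, and $w_\ell\to w$ locally uniformly.

*The bumps.* Choose a small $a_0>0$ and put $a_{j+1}=a_j-a_j\log^{-8}(1/a_j)$. The *cells* $[a_{j+1},a_j]$ cover $(0,a_0]$. On a given cell write

$$a=a_j,\qquad\ell=\log(1/a),\qquad d=a\ell^{-8},\qquad\gamma=\gamma(\ell),\qquad R=\log\log\ell.$$

Define a function of $N>0$ by

$$\widehat\Phi(N)=N^{-\gamma}\ell^{10}\Big[w_\ell(Na)\,e^{-2U(Na;R)}+\frac{\Gamma(\gamma+2)}{\ell^2Na}\Big].\tag{2.13}$$

Since $e^{-2U(x;R)}=(1+x/R)^{-2b}$, both terms are completely monotone in $N$. Thus $\widehat\Phi(N)=\int_{[0,\infty)}e^{-Nv}d\Phi(v)$, where $\Phi(v)$ is the mass of $[0,v]$.

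The second term of (2.13) contributes $v^{\gamma+1}/d$ to $\Phi(v)$. Hence $\Phi(v+u)-\Phi(v)\ge u^{\gamma+1}/d$ for $u,v\geq0$. The quantile function $q(s)=\inf\{v\ge0:\Phi(v)\ge s\}$ therefore satisfies

$$q(0)=0,\qquad|q(s)-q(s')|\le(d\,|s-s'|)^{1/(1+\gamma)}.$$

On the cell, set

$$B(z)=q\Big(\frac2d\operatorname{dist}\big(z,\{a-d,a\}\big)\Big).$$

Put $B=0$ at the origin and beyond $a_0$, and extend it evenly.

Within a cell, $|B(z)-B(z')|\le(2|z-z'|)^{1/(1+\gamma)}\le2\omega_1(|z-z'|)$. The last bound also holds across cells, because $B$ is nonnegative and vanishes at all endpoints. This proves the required modulus of continuity, as well as (H1) and (H2).

The mean of $e^{-NB}$ over the cell is $\int_0^1e^{-Nq(s)}ds$, whereas $\widehat\Phi(N)=\int_0^\infty e^{-Nq(s)}ds$. For small $a$,

$$\Phi(a\ell)\le e\,\widehat\Phi\big(1/(a\ell)\big)\le C(a\ell)^\gamma\ell^{10+A}<1,$$

so $q(1)\ge a\ell$. Also $\widehat\Phi(N/2)\le C2^\gamma4^b\widehat\Phi(N)\le\ell\,\widehat\Phi(N)$. The integral over $s>1$ is at most $e^{-Nq(1)/2}\widehat\Phi(N/2)$. With $x=Na$, this gives

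$$(1-\ell e^{-x\ell/2})\,\widehat\Phi(N)\le\frac1d\int_{a-d}^ae^{-NB(z)}dz\le\widehat\Phi(N).\tag{2.14}$$

To make $B$ smooth, replace each bump by a mollification of $(B-a^3)_+$ that is supported inside its cell and differs from the bump by at most $2a^3$. This preserves the modulus of continuity. We shall use (2.14) only for $x\le2\sqrt N$, where the replacement changes $e^{-NB}$ by a factor $1+o(1)$.

*The remaining hypotheses.* Take

$$c_N=N^{-\gamma(\log N)}\log^{10}N.$$

This sequence tends to $0$, exceeds $e^{-\log^2N}$, and does not depend on $\alpha$.

Consider a cell with $x=Na\le2\sqrt N$. Then $\ell=\log N-\log x\ge\frac13\log N$, and $U_N$ varies by $o(1)$ on the rescaled cell. By (2.14), the mean density of $\nu_N$ there is at most

$$(1+o(1))\,\Theta\Big[w_\ell(x)e^{2U_N(x)-2U(x;R)}+\frac{\Gamma(\gamma+2)}{\ell^2x}e^{2U_N(x)}\Big],\tag{2.15}$$

where

$$\Theta=N^{\gamma(\log N)-\gamma(\ell)}\Big(\frac\ell{\log N}\Big)^{10}.$$

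The bound is an asymptotic equality, uniformly for $x$ bounded away from $0$. Note that $\Gamma(\gamma+2)=\ell^{o(1)}$. We examine three ranges.

First let $x$ stay in a compact subset of $(0,\infty)$. By (2.12), $\Theta\to1$. Both functions $U$ tend to $0$, so (2.15) tends to $w(x)$. The rescaled cells have length $x\ell^{-8}\to0$. Hence $\nu_N\to w\,dx$ vaguely on $(0,\infty)$.

Next let $1\le x\le2\sqrt N$. By (2.12), $3^{-10}\le\Theta\le x$. Since $|R-R_N|\le1$, we have $|U_N(x)-U(x;R)|\le C\log(2+x)$. Moreover

$$e^{2U_N(x)}\le e^{b_N^2+\log^2(1+x)},\qquad e^{b_N^2}=\ell^{o(1)}.$$

So (2.15) lies between $c(1+x)^{-C}$ and $Ce^{C\log^2x}$. The cell lengths tend to $0$ uniformly for $x\le3\log^5N$, which together with the first range proves (H5). We also get (H4) for $X\le\sqrt N$. For larger $X$, use $B\ge0$ and $\log N\le2\log X$:

$$\nu_N([1,X])\le c_N^{-1}X(1+X)^{2b_N}\le Ce^{C\log^2X}.$$

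Finally let $x\le1$. The functions $U$ are bounded here, and $\Theta\le(\ell/\log N)^{10}\le(1+\log(1/x))^{10}$. The cells with $x\le c_N^2$ have total $\nu_N$-mass $O(c_N)$. On the other cells $\ell\le(1+2\gamma(\log N))\log N$, so the second term of (2.15) has total mass at most

$$(\log N)^{-2+o(1)}\int_{c_N^2/2}^1\frac{dx}x=o(1).$$

The first term contributes to $\int_0^\eta x^{2\alpha+1}d\nu_N$ at most

$$C\int_0^{2\eta}x^{2\alpha+1}w(x)\big(1+\log(1/x)\big)^{10}dx.$$

For an allowed index this tends to $0$ with $\eta$. No mass concentrates at the origin, and (H3) follows.

*The condensate.* The conditions just verified do not involve $g$, and they survive the deletion of finitely many bumps. Fix $0<g_0<\Sigma^2$. As more outer bumps are deleted, the function $h$ for $g_0z^2+B$ decreases to $0$. By (2.6), the condensate of this potential is eventually less than $\Sigma$. We delete enough bumps to achieve this and to place the support in the prescribed neighborhood.

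At $g=\Sigma^2$ the condensate is at least $\Sigma$, again by (2.6). As a function of $g>0$, the condensate equals $\lim_{y\downarrow0}G(iy)/(2y)$. It is finite and concave, hence continuous, so some $g$ gives exactly $\Sigma$. The Proposition then gives the microscopic limit $(w,2\Sigma+\kappa)=(w,\tau)$. This proves Theorem 2. ∎

### 2.4 Non-universal correlations

We record four consequences. All refer to microscopic limits in the sense of (2.4), and all the examples have $0<\Sigma<\infty$.

**Adding flavors.** For $w=x^{2k}$ with $k>0$, the limit is the Bessel kernel of index $\alpha+k$. The function $x^{2k+1-1/\beta}$ is completely monotone exactly when its exponent is nonpositive. This limit therefore occurs for a potential of Hölder exponent $\beta$ if and only if

$$\beta\le\frac1{2k+1}.\tag{2.16}$$

The endpoint is included. For integer $k$, the same threshold holds for $w=\prod_{f=1}^k(x^2+m_f^2)$, the rescaled determinant of $k$ quarks of masses $m_f/N$. Indeed, $\prod_f(1+m_f^2/x^2)$ is completely monotone and tends to $1$ at infinity.

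**Removing flavors.** For $w=x^{-2k}$ with $k>0$ and $\alpha-k>-1$, the limit is the Bessel kernel of index $\alpha-k$. It occurs for every $\beta<1$, however large $k$ is. It does not occur for a Lipschitz potential.

**Changing the scale.** Take $w=1$ and $\tau>2\Sigma$. For every $\beta<1$ we obtain a potential whose limit is the Bessel kernel of the correct index, for all $N_f$ and $\nu$. In the normalization of [3], however,

$$\lim_{x\to\infty}\rho_{\rm S}(x)=\frac\tau{2\pi}>\frac\Sigma\pi.$$

The matching condition between the microscopic density and the condensate thus fails by any prescribed factor greater than $1$.

**Changing the shape.** The limiting density of positive eigenvalues is $x^{2\alpha+1}w(x)\mathcal K(x,x)$. By Theorem 1, it is real analytic on $(0,\infty)$ when the potential is Hölder continuous. By Theorem 2(b), it can be nowhere differentiable for a continuous potential that is smooth away from the origin.

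## 3 Unitary ensembles

We turn to the ensemble of $N\times N$ hermitian matrices with weight

$$|\det M|^{2\alpha}e^{-\frac N2\operatorname{tr}Q(M)},\qquad\alpha\ge0.$$

For integer $\alpha$ it is the model proposed for three-dimensional gauge theories with $2\alpha$ flavors [20]. Its macroscopic spectral measure is again $\mu$.

Put $N'=N/2$ and $x=N'z$. The eigenvalue weight becomes $|x|^{2\alpha}e^{-N'Q(x/N')}$ on $\mathbb R$. Let $\mathcal L_N$ be the reproducing kernel of the polynomials of degree less than $N$. Displaying the index of the kernels of Section 2, set

$$\mathcal L(x,y)=\tfrac12\mathcal K^{(\alpha-1/2)}(x,y)+\tfrac12\,xy\,\mathcal K^{(\alpha+1/2)}(x,y).\tag{3.1}$$

For $w=1$ and $\alpha=0$ this is $\sin\tau(x-y)/(\pi(x-y))$. We define the microscopic limit $(w,\tau)$ as before, using $\mathcal L_N$, $\mathcal L$ and the measure $|x|^{2\alpha}w(|x|)\,dx$ on $\mathbb R$.

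> **Theorem 3.** *Theorems 1 and 2 hold for the unitary ensemble, at the indices $\alpha\ge0$ for which $\alpha-\frac12$ is allowed. The potentials constructed in Theorem 2 serve for both ensembles.*

**Proof.** Even and odd polynomials are orthogonal, so $\mathcal L_N$ splits as in (3.1). The two terms are chiral kernels with parameter $N'$, indices $\alpha\mp\frac12$, and degree bounds between $2N'-3$ and $2N'-1$. For the potentials of Section 2.3, the Proposition applies to both terms with the same constant $c_{N'}$. This proves the analogue of Theorem 2.

Conversely, suppose that the unitary ensemble has the limit $(w,\tau)$. Since $\mathcal L(x,x)>0$, the normalized weights converge vaguely. Restricting to even $N$ and to $x\ge0$ gives the second half of (2.4) at the index $\alpha-\frac12$. The proof of Theorem 1 uses nothing more. ∎

In particular, (2.16) is also the exact condition for a fixed potential to imitate the insertion of $|\det M|^{2k}$.

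## 4 Conclusion and speculation

We have characterized the moderate weights that a fixed potential can produce at the origin, in every Hölder class and for every modulus of continuity weaker than all of them. A finite nonzero condensate determines neither the index, nor the scale, nor the shape of the microscopic spectrum.

This bears on the replacement of the induced potential by a Gaussian one proposed in [3]. Even if the gauge theory did reduce to (1.1) with a fixed continuous potential, that step would need information on the regularity of the potential at the origin. Our examples oscillate rapidly there, and we do not suggest that gauge theories produce them. They show that symmetry and the Banks–Casher relation cannot by themselves justify the replacement.

Two questions remain. Theorem 1 uses the convergence of the polynomial kernel to recover the weight, and we do not know whether it holds if only the correlation functions converge. We also do not know whether Hölder potentials can have $\tau<2\Sigma$.
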